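# The Exact Price of Relaxing and Rounding in Regularized REAPER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized REAPER (rREAPER), due to Beinert and Steidl, relaxes the search for a subspace of dimension at most $d$ that minimizes the sum of distances to the data plus $\alpha$ times the dimension. A subspace is recovered by rounding eigenvalues at $1/2$. We determine how much this procedure can lose on arbitrary data. If $\mu$ is the multiplier of the trace bound and $\rho=\alpha/(\alpha+\mu)$, the loss is at most the factor $1+1/(2\rho+2\sqrt\rho)$, which is $5/4$ when the bound is inactive. This factor is the exact integrality gap. Under the Small-Set Expansion Hypothesis, improving it is NP-hard. Without a dimension bound, the gap drops to exactly $2/(2-e^{-3/2})\approx1.1256$. A search over thresholds achieves this value, whereas the threshold $1/2$ can still lose $5/4$.

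**AMS subject classification.** 62H25, 68W25, 90C22

## 1. Introduction

Principal component analysis (PCA) becomes less sensitive to outliers when squared distances are replaced by distances, but the resulting problem is NP-hard [5]. Zhang and Lerman [14] and Lerman, McCoy, Tropp and Zhang [10] therefore studied convex relaxations, the latter under the name REAPER. Beinert and Steidl [2] removed the need to know the dimension. Their model charges a price $\alpha$ per dimension and only imposes an upper bound $d$. They solve its relaxation rREAPER by a matrix-free method and project the solution onto the orthoprojectors. The guarantees in these papers concern the recovery of a subspace near which the data are assumed to lie.

Guarantees for arbitrary data have been studied when the dimension is prescribed. Approximation schemes take time exponential in a polynomial of $d$ [5]. In polynomial time, a constant factor is possible with $\tilde O(d)$ dimensions [6], and Greenhut and Feldman [7] round REAPER within a factor $\sqrt n$ in $\mathbb R^n$. Applying their method to each dimension gives the same factor for the penalized model. On the negative side, Bhattiprolu [3] proves almost polynomial inapproximability for a special case of hyperplane fitting, unless NP has randomized quasi-polynomial algorithms. Matching upper and lower bounds are known for $p$-th powers of the distances with $p>2$, under the Unique Games Conjecture [4].

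In this paper, we ask how well rREAPER solves the nonconvex model from which it was derived. For $d=n$, a factor $2$ is immediate, since rounding at $1/2$ at most doubles each term of the objective. We know of no better bound in the literature. Our answer has two parts.

(i) The algorithm of [2], unchanged, loses at most the factor
$$
\Gamma(\rho):=1+\frac1{2(\rho+\sqrt\rho)},
$$
where $\rho\in(0,1]$ measures how strongly the trace bound acts. This factor does not otherwise depend on the dimensions or the data. No rounding achieves a better one against the relaxation. Under the Small-Set Expansion Hypothesis, a better factor is NP-hard to achieve by any method.

(ii) For $d=n$, the exact gap is $2/(2-e^{-3/2})$, and a small change in the last step of the algorithm achieves it.

Only the hardness statement is conditional. Three ingredients are borrowed. The weights in Section 4 are those of iteratively reweighted least squares [10, 14]. Small-set expansion was connected with subspace recovery by Hardt and Moitra [9], and with sparse vectors in subspaces by Barak et al. [1]. Random thresholds are a standard tool for rounding linear programs, see e.g. [13].

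Section 2 collects preliminaries, and Section 3 recalls the model. The upper bound is proved in Section 4 and the matching lower bounds in Section 5. Section 6 treats the model without a dimension bound. Section 7 concludes.

## 2. Notation and preliminaries

**Linear algebra.** We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|X\|_{2,1}:=\sum_k\|x_k\|$ for $X=(x_1|\dots|x_N)\in\mathbb R^{n,N}$. Let $\mathcal F$ be the set of symmetric matrices with $0\preceq P\preceq I_n$, and let $\mathcal O_d$ be the set of orthoprojectors of rank at most $d$.

Given $P\in\mathcal F$, we put $Q:=I_n-P$. Its eigenvalues are $q_1\le\dots\le q_n$, with orthonormal eigenvectors $u_1,\dots,u_n$. Thus
$$
\Pi_j:=\sum_{i\le j}u_iu_i^{\mathrm T},\qquad j=0,\dots,n,
$$
projects onto $j$ leading eigenvectors of $P$.

**Probability.** A random vector $x$ with finitely many values $\xi_k$, taken with probabilities $p_k$, *generates* the data $x_k:=p_k\xi_k$. Then $\|QX\|_{2,1}=\mathbb E\|Qx\|$ for every matrix $Q$.

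For $y\ge0$ we have $\sqrt y=\frac{1+y}2-\frac{(\sqrt y-1)^2}2\ge\frac{1+y}2-\frac{(y-1)^2}2$. Hence a random variable $Y\ge0$ with mean $\nu>0$ satisfies
$$
\mathbb E\sqrt Y\ge\sqrt\nu\,\Bigl(1-\frac{\operatorname{Var}Y}{2\nu^2}\Bigr).\tag{1}
$$

**Small-set expansion.** Consider a regular graph on $m$ vertices with random walk matrix $A$, which is symmetric and stochastic. Let $s=\delta m$ be an integer. For given $\eta>0$, we call the graph

- *expanding* if $\mathbf 1_S^{\mathrm T}A\mathbf 1_S\le\eta s$ for all vertex sets $S$ of size $s$;
- *non-expanding* if $\mathbf 1_S^{\mathrm T}A\mathbf 1_S\ge(1-\eta)s$ for some vertex set $S$ of size $s$.

The *Small-Set Expansion Hypothesis* [11] states that for every $\eta>0$ there is $\delta>0$ such that distinguishing these cases is NP-hard. We may assume $\delta\le\eta$, since otherwise a random set shows that no large graph is expanding. Discarding graphs of bounded size, we may also assume $s\ge1/\eta$.

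## 3. Regularized REAPER and its rounding

An *instance* consists of $X\in\mathbb R^{n,N}$, a parameter $\alpha>0$ and an integer $1\le d\le n$. With
$$
F_\alpha(P):=\|(I_n-P)X\|_{2,1}+\alpha\operatorname{tr}P,
$$
the nonconvex model of [2] and its relaxation rREAPER have the values
$$
\mathrm{OPT}:=\min_{\Pi\in\mathcal O_d}F_\alpha(\Pi),\qquad
\mathrm{REL}:=\min_{P\in\mathcal F,\ \operatorname{tr}P\le d}F_\alpha(P)\le\mathrm{OPT}.
$$
The *integrality gap* of a class of instances is the supremum of $\mathrm{OPT}/\mathrm{REL}$ over its members with $X\ne0$. The last step of the algorithm in [2] maps a feasible $P$ to
$$
\Pi(P):=\Pi_j,\qquad j:=\min\bigl\{d,\ |\{i:q_i\le\tfrac12\}|\bigr\}.\tag{2}
$$

The matrix $P=0$ satisfies the trace bound strictly. By Lagrange duality [12, Thm 28.2], there is therefore $\mu\ge0$ with
$$
\min_{\mathcal F}F_{\alpha+\mu}=\mathrm{REL}+\mu d.\tag{3}
$$
We take the smallest such $\mu$ and define
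$$
\rho:=\frac{\alpha}{\alpha+\mu}\in(0,1].
$$
By (3), every solution $\hat P$ of rREAPER minimizes $F_{\alpha+\mu}$ over $\mathcal F$ and satisfies $\mu(d-\operatorname{tr}\hat P)=0$. Thus $\alpha+\mu$ is the effective price of a dimension, and $\rho$ is the share of that price due to the regularizer. In particular, $\rho=1$ if $\operatorname{tr}\hat P<d$ or $d=n$.

With $D:=1+1/\sqrt\rho$, the factor $\Gamma=\Gamma(\rho)$ satisfies
$$
\Gamma=1+\frac1{2\rho D}=\frac12\Bigl(D+\frac1D\Bigr),\qquad(1+\rho)\Gamma\ge2.\tag{4}
$$
The equalities follow by substitution. The inequality follows from
$$
2(\rho+\sqrt\rho)\bigl((1+\rho)\Gamma-2\bigr)=(\rho+\sqrt\rho-1)^2+\rho^2 .
$$

## 4. Performance analysis

Since rREAPER is solved iteratively, we treat approximate minimizers. Exact minimizers correspond to $\varepsilon=\zeta=0$ below. For $P\in\mathcal F$, set
$$
V:=\|QX\|_{2,1},\qquad t:=\operatorname{tr}P,\qquad
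c_i:=\sum_{k:\,Qx_k\ne0}\frac{\langle u_i,x_k\rangle^2}{\|Qx_k\|}.
$$
Note that $\sum_iq_i^2c_i=V$. In the next two lemmas, the effective price is normalized to one.

**Lemma 4.1 (Stationarity).** *Let $P\in\mathcal F$ satisfy $F_1(P)\le\min_{\mathcal F}F_1+\varepsilon^2\Phi$, where $0\le\varepsilon\le1$ and $\Phi\ge V$. Put $\zeta:=2\varepsilon\Phi$. Then*
$$
q_i^2c_i\le q_i+\zeta\quad\text{for all }i,\qquad
q_i^2c_i\ge q_i-\zeta\quad\text{if }q_i\le\tfrac12 .
$$

*Proof.* Replace $q_i$ by $(1+h)q_i$. The new matrix lies in $\mathcal F$ for $-1\le h\le0$, and also for $0\le h\le1$ if $q_i\le\frac12$. The trace of $P$ changes by $-hq_i$, and $\|Qx_k\|^2$ changes by $(2h+h^2)q_i^2\langle u_i,x_k\rangle^2$. In particular, vanishing residuals stay zero. Concavity of the square root gives
$$
-\varepsilon^2\Phi\le\bigl(h+\tfrac12h^2\bigr)q_i^2c_i-hq_i\le h\,(q_i^2c_i-q_i)+\tfrac12h^2\Phi .
$$
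Choose $h=\mp\varepsilon$, or let $h\to0$ from the respective side if $\varepsilon=0$. $\square$

The next lemma bounds the residual after rounding.

**Lemma 4.2 (Discarded directions).** *In the setting of Lemma 4.1, let $j\in\{0,\dots,n\}$ and $0<q\le\frac12$ satisfy $q_i\le q$ for $i\le j$ and $q_i\ge q$ for $i>j$. Put $\Delta:=t-j$ and $T:=\sum_{i>j}c_i-n\zeta/q^2$. Then*
$$
\|(I_n-\Pi_j)X\|_{2,1}^2\le V\,(T+n\zeta/q^2),\tag{5}
$$
$$
qT\le V+\Delta,\tag{6}
$$
$$
qT\le q(V+t)+\Delta.\tag{7}
$$

*Proof.* Since $q>0$, the equation $Qx_k=0$ implies $(I_n-\Pi_j)x_k=0$. Applying the Cauchy–Schwarz inequality with weights $\|Qx_k\|$ to the remaining points yields (5).

Let $H:=\sum_{i\le j}q_i\le qj$. By the definition of $t$ and Lemma 4.1,
$$
\sum_{i>j}(1-q_i)=\Delta+H,\qquad\sum_{i>j}q_i^2c_i\le V-H+j\zeta .
$$
For $i>j$, Lemma 4.1 also gives
$$
\begin{aligned}
qc_i\le q_ic_i&=q_i^2c_i+(1-q_i)q_ic_i\le q_i^2c_i+(1-q_i)+\zeta/q,\\
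c_i&=q_i^2c_i+(1-q_i^2)c_i\le q_i^2c_i+(1+1/q)(1-q_i)+\zeta/q^2 .
\end{aligned}
$$
Summing the first line over $i>j$ proves (6). Summing the second gives
$$
T\le V-H+(1+1/q)(\Delta+H)\le V+\Delta+\Delta/q+j,
$$
which is (7). $\square$

Now we can bound the loss of the algorithm.

**Theorem 4.3.** *Every solution $\hat P$ of rREAPER satisfies*
$$
F_\alpha(\Pi(\hat P))\le\Gamma(\rho)\,\mathrm{REL}\le\Gamma(\rho)\,\mathrm{OPT}.
$$
*More generally, let $P$ be feasible with $F_\alpha(P)-\mathrm{REL}\le\varepsilon^2F_\alpha(P)$, where $0\le\varepsilon\le\frac1{2n}$. Then*
$$
F_\alpha(\Pi(P))\le\bigl(\Gamma(\rho)+2(d+1)\sqrt{2n\varepsilon}\,\bigr)F_\alpha(P).
$$

*Proof.* Dividing $X$ and $\alpha$ by $\alpha+\mu$, we may assume $\alpha+\mu=1$ and $\alpha=\rho$. Put $\Phi:=F_\alpha(P)=V+\rho t$. By (3),
$$
F_1(P)=\Phi+\mu t\le\min_{\mathcal F}F_1+\varepsilon^2\Phi,
$$
so Lemma 4.1 applies.

Let $j$ be as in (2). If $j=|\{i:q_i\le\frac12\}|$, take $q=\frac12$. Otherwise $j=d<n$, and we take $q=q_{d+1}\le\frac12$. In this case $(d+1)(1-q)\le t\le d$. Either way, Lemma 4.2 applies with $q\ge1/(d+1)$. Moreover, $\Delta>0$ implies $j<d$ and hence $q=\frac12$.

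We claim that, if $T\ge0$, then
$$
\sqrt{VT}+\rho j\le\Gamma\,(V+\rho t).\tag{8}
$$

*Case 1: $\Delta\le0$.* Put $y:=V+\Delta$, which is nonnegative by (6). Multiply (6) by $-\Delta$ and (7) by $y$, and add. Since $y-\Delta=V$ and $V+t=y+j$, we obtain $VT\le y(y+j)$. By (4),
$$
\sqrt{VT}+\rho j\le\frac{Dy}2+\frac{y+j}{2D}+\rho j=\Gamma\,(y+\rho j).
$$
This proves (8), because $y+\rho j=V+\rho t+(1-\rho)\Delta$.

*Case 2: $\Delta>0$ and $\rho D\ge1$.* By (7) and (4),
$$
\sqrt{VT}\le\frac{DV}2+\frac{V+t+2\Delta}{2D}\le\Gamma V+\rho(\Gamma-1)t+\rho\Delta .
$$
Adding $\rho j=\rho(t-\Delta)$ gives (8).

*Case 3: $\Delta>0$ and $\rho D<1$.* Now $\Gamma>\frac32$. We have $T\le2(V+\Delta)$ by (6), and also $T\le4\sum_{i>j}q_i^2c_i\le4V$. With $\Delta':=\min\{\Delta,V\}$, this means $T\le2(V+\Delta')$. The inequality in (4) yields
$$
\sqrt{VT}\le V+\frac T4\le\frac32(V-\Delta')+2\Delta'\le\Gamma\,(V+\rho\Delta').
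$$
Adding $\rho j\le\Gamma\rho j$ gives (8).

It remains to collect the error terms. Both $\sqrt{Vn\zeta}/q$ and $n\zeta/q$ are at most $\kappa:=(d+1)\sqrt{2n\varepsilon}\,\Phi$. If $T\ge0$, then (5) and (8) give $F_\alpha(\Pi_j)\le\Gamma\Phi+\kappa$. If $T<0$, the residual is at most $\kappa$ by (5). Furthermore, (6) and $qT\ge-n\zeta/q$ give $j\le V+t+\kappa$, so that $F_\alpha(\Pi_j)\le\Phi+2\kappa$. $\square$

*Remark 4.4.* Since $F_\alpha(P)\ge(1-\|P\|)\|x_k\|+\alpha\|P\|$ for all $k$, we have $\mathrm{REL}\ge\min\{\alpha,\max_k\|x_k\|\}$. For rational input, the ellipsoid method therefore reaches any inverse polynomial relative accuracy in polynomial time. Hence every factor $\Gamma(\rho)+\varepsilon'$ with fixed $\varepsilon'>0$ is achieved in polynomial time. The algorithm does not need to know $\rho$.

## 5. Matching lower bounds

One construction gives both the integrality gap and the hardness result. Each data point has a signal part and a noise part of length one, and the dimension bound forces us to discard $s$ signal directions. For an expanding graph, every such choice affects almost all points by the same amount. For a non-expanding graph, one choice concentrates the error on few points, which is cheap in the $(2,1)$-norm.

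### 5.1. A random vector from a graph

Fix $0<\eta<1/121$ and a graph as in Section 2, with $\delta\le\eta$ and $s\ge1/\eta$. Put
$$
K:=\lceil\sqrt\eta/\delta\rceil,\qquad L:=\lceil1/\eta\rceil,\qquad\text{so that}\quad\sqrt\eta\le K\delta\le2\sqrt\eta .
$$
Choose independent uniform vertices $v_1,\dots,v_K$. From each $v_i$, take $L$ independent single steps of the random walk, ending in $w_{i1},\dots,w_{iL}$. With independent uniform signs $\sigma_{il}$ and the unit vectors $\mathbf e_w$, define
$$
z:=\frac1{\sqrt{KL\delta}}\sum_{i=1}^K\sum_{l=1}^L\sigma_{il}\,\mathbf e_{w_{il}}\in\mathbb R^m .
$$
Every $w_{il}$ is uniformly distributed, so $\mathbb E\,zz^{\mathrm T}=I_m/s$.

**Lemma 5.1.**

i) *If the graph is expanding, then $\mathbb E\|Rz\|\ge1-11\sqrt\eta$ for every orthoprojector $R$ of rank $s$.*

ii) *If it is non-expanding, then $\mathbb E\|Rz\|\le3\eta^{1/4}$ for some orthoprojector $R$ of rank $s$.*

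*Proof.* i) Let $f$ be the diagonal of $R$. Both $f$ and $Af$ lie in the polytope $\{g\in[0,1]^m:\sum_wg_w=s\}$, whose vertices are indicator vectors. By bilinearity, $\|Af\|^2\le\mathbf 1_S^{\mathrm T}A\mathbf 1_{S'}$ for some sets $S,S'$ of size $s$.

Choose $U\supseteq S\cup S'$ of size $2s$. A random $s$-subset of $U$ contains any two given elements with probability at least $\frac{s-1}{2(2s-1)}\ge\frac16$. Expansion therefore gives $\|Af\|^2\le\mathbf 1_U^{\mathrm T}A\mathbf 1_U\le6\eta s$.

Consequently, two different steps $w,w'$ from the same $v_i$ satisfy
$$
\mathbb E R_{ww'}^2\le\mathbb E f_wf_{w'}=\|Af\|^2/m\le6\eta\delta .
$$
For steps belonging to different indices $i$, independence gives $\mathbb ER_{ww'}^2=s/m^2$.

The variable $Y:=\|Rz\|^2$ has mean one. With $a,b$ running over the pairs $(i,l)$,
$$
KL\delta\,Y=\sum_af_{w_a}+\sum_{a\ne b}\sigma_a\sigma_bR_{w_aw_b}.
$$
The two sums are uncorrelated. The first consists of $K$ independent groups, so its variance is at most $K(L\delta+6L^2\eta\delta)\le7KL^2\eta\delta$. The variance of the second is
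$$
2\sum_{a\ne b}\mathbb ER_{w_aw_b}^2\le12KL^2\eta\delta+2K^2L^2s/m^2 .
$$
Thus $\operatorname{Var}Y\le19\eta/(K\delta)+2/s\le21\sqrt\eta$, and (1) proves the claim.

ii) Let $R$ be the coordinate projector of the non-expanding set $S$. Split $z=z_{\rm in}+z_{\rm out}$ according to whether $v_i\in S$. Because of the signs, $\mathbb E\|Rz_{\rm in}\|^2\le\mathbb E\|Rz\|^2=1$. Since $z_{\rm in}\ne0$ has probability at most $K\delta$, the Cauchy–Schwarz inequality gives $\mathbb E\|Rz_{\rm in}\|\le\sqrt{K\delta}$. Further,
$$
\mathbb E\|Rz_{\rm out}\|^2=\delta^{-1}\,\mathbb P(v_1\notin S,\ w_{11}\in S)\le\eta .
$$
Altogether, $\mathbb E\|Rz\|\le\sqrt2\,\eta^{1/4}+\sqrt\eta\le3\eta^{1/4}$. $\square$

### 5.2. The hard instances

Fix a rational $\rho_0\in(0,1]$ and let $D_0:=1+1/\sqrt{\rho_0}$. Choose $J$ with $|J-(D_0^2-1)|\le\eta$ such that $\sqrt{J/(KL\delta)}$ is rational. Let $M:=\lceil m/\eta\rceil$, and let $z'$ be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_M\}$ and independent of $z$. Consider the instance generated by
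$$
x:=(\sqrt J\,z,\ z')\in\mathbb R^m\oplus\mathbb R^M,\qquad d:=m-s,\qquad\alpha:=\rho_0J/d.\tag{9}
$$
For fixed $\eta$ and $\delta$, it is rational and computable in polynomial time. Below, $o(1)$ refers to $\eta\to0$ with $\rho_0$ fixed, uniformly in $\delta$ and the graph.

**Lemma 5.2.** *The instance (9) has the following properties.*

i) *$\rho\ge\rho_0$. If $\rho_0=1$, every solution of rREAPER has trace less than $d$.*

ii) *$\mathrm{REL}\le\rho_0J+1+o(1)$.*

iii) *If the graph is non-expanding, then $\mathrm{OPT}\le\rho_0J+1+o(1)$.*

iv) *If the graph is expanding, then $\mathrm{OPT}\ge\rho_0J+D_0-o(1)$.*

*Proof.* i) Put $\lambda:=\alpha+\mu$. If $\lambda<J/d$, then $\rho>\rho_0$. So assume $\lambda\ge J/d$, which always holds for $\rho_0=1$.

Let $\hat P$ be a solution of rREAPER. The law of $x$ is invariant under signed permutations of the last $M$ coordinates. Averaging $\hat P$ over this group gives a solution with the same trace and with $Q=Q'\oplus qI_M$. This solution minimizes $F_\lambda$ over $\mathcal F$.

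Raising $q$ by $h>0$ increases the data term by at most $h$ and lowers the penalty by $\lambda Mh>h$. Hence $q=1$, and so $\|Qx\|\ge1$. Raising an eigenvalue $q'<1$ of $Q'$ by a small $h>0$ therefore changes $F_\lambda$ by at most
$$
\bigl(q'h+\tfrac12h^2\bigr)J/s-\lambda h .
$$
It follows that $q'\ge\lambda s/J\ge s/d$. The bound $q'\ge s/d$ also holds if $q'=1$. Thus $\operatorname{tr}\hat P\le m-ms/d<d$, which implies $\mu=0$ and $\rho=1$.

ii) The matrix $(1-\delta)I_m\oplus0$ has trace $d$. Since $\mathbb E\|z\|^2=1/\delta$, its objective is at most $\rho_0J+\sqrt{1+\delta J}$.

iii) With $R$ from Lemma 5.1 ii), the projector $(I_m-R)\oplus0\in\mathcal O_d$ has objective at most $\rho_0J+1+3\sqrt J\eta^{1/4}$.

iv) Let $\Pi\in\mathcal O_d$ have rank $j$, and put $b:=\lfloor(m-j)/s\rfloor\ge1$. The space $\ker\Pi\cap\mathbb R^m$ has dimension at least $m-j$. It therefore contains $b$ mutually orthogonal subspaces of dimension $s$, with projectors $R_1,\dots,R_b$.

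The projector $R_0$ onto $\ker\Pi\cap\mathbb R^M$ has rank at least $M-m$, so
$$
\mathbb E\|R_0x\|\ge\mathbb E\|R_0x\|^2\ge1-\eta .
$$
We have $\|(I-\Pi)x\|^2\ge\sum_{i=0}^b\|R_ix\|^2$. Convexity of the Euclidean norm and Lemma 5.1 i) yield
$$
\mathbb E\|(I-\Pi)x\|\ge\Bigl(\sum_{i=0}^b(\mathbb E\|R_ix\|)^2\Bigr)^{1/2}\ge(1-11\sqrt\eta)\sqrt{1+bJ}.
$$
If $b>\eta^{-1/2}$, this alone exceeds $\rho_0J+D_0$ for small $\eta$. Otherwise it is at least $D_0-o(1)$, and $j>d-bs$ together with $s/d\le2\eta$ gives $\alpha j\ge\rho_0J(1-2\sqrt\eta)$. $\square$

**Theorem 5.3.** *Let $\rho_0\in(0,1]$, and consider the class of instances with $\rho\ge\rho_0$.*

i) *Its integrality gap is exactly $\Gamma(\rho_0)$.*

ii) *Under the Small-Set Expansion Hypothesis, it is NP-hard to approximate $\mathrm{OPT}$ on this class within any constant factor smaller than $\Gamma(\rho_0)$.*

*Both statements also hold, with the constant $5/4$, for the class of instances whose relaxed solutions all have trace less than $d$.*

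*Proof.* Since $\Gamma$ is decreasing, Theorem 4.3 bounds the gap by $\Gamma(\rho_0)$. For the lower bounds, continuity allows us to increase $\rho_0$ slightly and assume that it is rational. From $\rho_0(D_0^2-1)=1+2\sqrt{\rho_0}$ we get
$$
\frac{\rho_0J+D_0}{\rho_0J+1}=1+\frac{1/\sqrt{\rho_0}}{2+2\sqrt{\rho_0}}+o(1)=\Gamma(\rho_0)+o(1).
$$
For i), let $1/\eta$ be an integer, $\delta=\eta$ and $m=\eta^{-2}$, and let all entries of $A$ equal $1/m$. This graph is expanding, so parts i), ii) and iv) of Lemma 5.2 give the claim as $\eta\to0$.

For ii), choose $\eta$ small enough for the given factor. By parts i), iii) and iv), such an approximation distinguishes expanding from non-expanding graphs. The final assertion follows from part i) with $\rho_0=1$. $\square$

## 6. Dropping the dimension bound

Even an inactive trace bound restricts the rounding, since $\hat P$ may have trace below $d$ and rank above $d$. Without this restriction, the constant $5/4$ can be replaced by
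$$
\gamma:=\frac2{2-e^{-3/2}}=1.12557\ldots
$$

**Proposition 6.1 (Best threshold).** *For every $P\in\mathcal F$, there is $j\le\operatorname{rank}P$ with $F_\alpha(\Pi_j)\le\gamma F_\alpha(P)$.*

*Proof.* Put $\tau_0:=e^{-3/2}$ and $p(\tau):=\gamma\min\{\tau/\tau_0,1\}$ on $(0,1)$. Then
$$
\int_0^1p(\tau)\,\mathrm d\tau=\gamma\Bigl(1-\frac{\tau_0}2\Bigr)=1,\qquad
\int_0^1\frac{p(\tau)^2}{2\tau}\,\mathrm d\tau=\gamma^2\Bigl(\frac14+\frac12\ln\frac1{\tau_0}\Bigr)=\gamma^2 .
$$
Draw $\tau$ with density $p$, and let $j:=|\{i:q_i<\tau\}|\le\operatorname{rank}P$. Since $p\le\gamma$, we have
$$
\mathbb Ej\le\gamma\sum_i(1-q_i)=\gamma\operatorname{tr}P .
$$
For fixed $x\in\mathbb R^n$, the function $G(\tau):=\sum_{i:\,q_i\ge\tau}\langle u_i,x\rangle^2$ satisfies $\int_0^12\tau G(\tau)\,\mathrm d\tau=\|Qx\|^2$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\|(I_n-\Pi_j)x\|=\int_0^1\frac{p(\tau)}{\sqrt{2\tau}}\sqrt{2\tau G(\tau)}\,\mathrm d\tau\le\gamma\|Qx\| .
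$$
Summing over the data gives $\mathbb EF_\alpha(\Pi_j)\le\gamma F_\alpha(P)$. $\square$

The best $j$ can be found from the numbers $\|x_k\|^2$ and $\langle u_i,x_k\rangle^2$ with $i\le\operatorname{rank}P$. This step uses only the low-rank representation maintained in [2], so the method stays matrix-free.

**Theorem 6.2.** *If $\hat P$ solves rREAPER and $\operatorname{rank}\hat P\le d$, the best of its projectors $\Pi_0,\dots,\Pi_{\operatorname{rank}\hat P}$ has objective at most $\gamma\,\mathrm{REL}$. The integrality gap of the instances with $d=n$ is exactly $\gamma$.*

*Proof.* By Proposition 6.1, only the lower bound remains. For $k\in\mathbb N$, let $d=n:=\lfloor e^{3/2}k\rfloor$ and $\alpha:=1$. Generate the data by $x=B\sigma$, where $\sigma$ is uniform on $\{\pm1\}^n$ and $B:=\operatorname{diag}(\sqrt{2i-1})_{i=1}^n$.

Let $R$ be an orthoprojector of rank $r\ge1$. The variable $\|Rx\|^2$ has mean
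$$
\nu=\operatorname{tr}(RB^2)\ge\sum_{i\le r}(2i-1)=r^2
$$
and variance at most $2\|BRB\|_F^2\le4n\nu$. By (1), $\mathbb E\|Rx\|\ge\sqrt\nu-2n/\sqrt\nu$. For $\nu\ge2n$, this gives $\mathbb E\|Rx\|\ge r-\sqrt{2n}$. The latter bound is trivial for $\nu<2n$ and for $r=0$. Adding the penalty $n-r$ of the projector $I_n-R$, we conclude that
$$
\mathrm{OPT}\ge n-\sqrt{2n}.
$$

For the relaxation, take $Q=\operatorname{diag}(\min\{1,k/i\})_{i=1}^n$. The sum $h:=\sum_{i=k+1}^n1/i$ lies in $[\frac32-\frac1k,\frac32]$. Hence
$$
\|Qx\|^2\le k^2+2k^2h\le4k^2,\qquad\operatorname{tr}Q=k+kh\ge\tfrac52k-1 .
$$
Thus $\mathrm{REL}\le n-k/2+1$. The ratio of the two bounds tends to $\gamma$ as $k\to\infty$. $\square$

The following example shows that the threshold $1/2$ does not achieve $\gamma$, even when it is compared with $\mathrm{OPT}$ and the relaxed solution is unique.

*Counterexample 6.3 (Rounding at one half).* Let $d=n=4k+1$ and $\alpha=1$. Define $Q=\operatorname{diag}(q_i)$ by
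$$
q_i=\tfrac12\quad(i\le3k),\qquad q_i=\tfrac12+\tfrac1{4k}\quad(3k<i\le4k),\qquad q_n=1 .
$$
Put $V:=\sum_{i<n}q_i+\frac12=2k+\frac34$. Generate the data by $x=B\sigma$, where now $B$ is positive diagonal with $B_{ii}^2=V/q_i$ for $i<n$ and $B_{nn}^2=V/2$. Then $\|Qx\|=V$ for all signs. For every $Q'\in\mathcal F$,
$$
F_1(I_n-Q')\ge\frac{\mathbb E\langle Q'x,Qx\rangle}V+n-\operatorname{tr}Q'=n-\tfrac12Q'_{nn}\ge n-\tfrac12,
$$
with equality for $Q'=Q$.

Conversely, equality forces $Q'_{nn}=1$ and makes every sign vector an eigenvector of $(QB)^{-1}Q'B$. The sign vectors $\mathbf 1_n-2\mathbf e_i$ form a basis and sum to $(n-2)\mathbf 1_n$. They therefore share the eigenvalue of $\mathbf 1_n$, so $Q'$ is a multiple of $Q$ and hence equals $Q$.

Thus $\hat P=I_n-Q$ is the unique solution. Rule (2) keeps the first $3k$ coordinates, and
$$
F_1(\Pi(\hat P))=3k+\sqrt{V\bigl(k/q_{4k}+\tfrac12\bigr)}=5k+O(1),
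$$
whereas $\mathrm{OPT}\le F_1(I_n)=4k+1$.

## 7. Conclusion

The algorithm of Beinert and Steidl approximates its nonconvex model within $\Gamma(\rho)$ on all data, and within $5/4$ when the trace bound is inactive. These constants are the exact integrality gaps. Under the Small-Set Expansion Hypothesis, they are also the thresholds of efficient approximation. Without a dimension bound, comparing all eigenvalue thresholds lowers the factor to the exact gap $2/(2-e^{-3/2})$.

Our reduction relies on the bound $d<n$. We do not know whether a polynomial-time method based on a stronger relaxation can beat $2/(2-e^{-3/2})$ for $d=n$. It also remains open whether Theorem 5.3 ii) can be proved without the Small-Set Expansion Hypothesis.
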